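# A second-order Mehrotra-type algorithm for semi-definite programming with $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations in the negative infinity neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a feasible predictor–corrector algorithm for semi-definite programming (SDP) in the Schatten 1-norm neighbourhood $\mathcal N_1(\tau,\beta)$ of Yang, Liu and Zhang. Let $0<\tau\le1/4$, $0\le\beta\le1/2$ and $0<\varepsilon\le1/2$. From any point of the neighbourhood and with any commutative scaling, the algorithm reduces the duality gap by the factor $\varepsilon$ in $\mathcal O(\sqrt{n/\tau}\log\varepsilon^{-1})$ iterations. An iteration uses one factorization and two solves, and the line search may run to the boundary of the neighbourhood. The bound does not depend on $\beta$. It therefore covers the classical negative infinity neighbourhood, the case $\beta=0$, where the best earlier bound known to us for two solves is $\mathcal O(n^{3/4}\log\varepsilon^{-1})$. With one solve per iteration, our bound grows by a factor $\mathcal O(\sqrt{\log 2n})$.

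**Keywords:** semi-definite programming; predictor–corrector algorithm; Schatten 1-norm; negative infinity neighbourhood; amortized complexity bound

*AMS Subject Classifications:* 90C22; 90C51

## 1. Introduction

Primal–dual interior-point methods for linear programming (LP) and semi-definite programming (SDP) follow a search direction until they reach the boundary of a neighbourhood of the central path. Wide neighbourhoods allow long steps, and the classical one is the negative infinity neighbourhood $\mathcal N_\infty^-$. Its known complexity bounds, for a fixed number of linear solves per iteration, are worse than the bound $\mathcal O(\sqrt n\log\varepsilon^{-1})$ for small neighbourhoods.

With one solve per iteration, Kojima, Mizuno and Yoshise [6] obtained $\mathcal O(n\log\varepsilon^{-1})$ iterations in $\mathcal N_\infty^-$ for LP. Monteiro and Zhang [10] proved the same bound for SDP with the Nesterov–Todd (NT) direction, and $\mathcal O(n^{3/2}\log\varepsilon^{-1})$ with the Helmberg–Kojima–Monteiro (HKM) directions. Adding a second-order corrector in the manner of Mehrotra [9], Zhang and Zhang [16] lowered these exponents to $3/4$ and $5/4$ for feasible starting points. For LP, Hung and Ye [3] reached the exponent $\frac12+\frac1{2r}$ with a method of order $r$. The exponent $1/2$ is attained when the order grows with $n$; see also Potra [12].

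Ai and Zhang [1] reached the exponent $1/2$ by changing the neighbourhood. They let complementarity products fall below the threshold $\tau\mu$, provided that a norm of the shortfall is at most $\beta\tau\mu$. Li and Terlaky [8] carried this idea over to SDP. Yang, Liu and Zhang [15] measured the shortfall in the Schatten 1-norm and analysed a second-order Mehrotra-type algorithm in the resulting neighbourhood $\mathcal N_1(\tau,\beta)$. The proof of their Theorem 5.13 gives

$$\mathcal O\Big(\frac{\kappa\sqrt n}{\beta\tau^2}\log\varepsilon^{-1}\Big)\tag{1}$$

iterations, where $\kappa=1$ for NT and $\kappa=\mathcal O(\sqrt{n/\tau})$ for HKM. Pirhaji *et al.* [11] obtained the same orders in $n$. The iterates of these methods do lie in a negative infinity neighbourhood, but the line search has to stop at the boundary of a smaller set. The two sets merge as $\beta\to0$, and then (1) becomes infinite. Recent methods that change the barrier [14], or replace Newton steps by an inner nonlinear solver [5], count iterations of a different kind.

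In this paper, we modify the search direction of [15] and replace (1) by

$$\mathcal O\big(\sqrt{n/\tau}\,\log\varepsilon^{-1}\big).$$

The bound holds for $\tau\le1/4$, $0\le\beta\le1/2$, $\varepsilon\le1/2$, every starting point in $\mathcal N_1(\tau,\beta)$ and every commutative scaling, and its constant is absolute. There are still two solves per iteration. For fixed $\beta>0$ and the NT direction, the order in $n$ is that of (1). The main gain is the uniformity in $\beta$, which allows a full line search in $\mathcal N_\infty^-$ itself. To our knowledge, this is new even for LP. For fixed $\tau$, the factors multiplying $\log\varepsilon^{-1}$ in $\mathcal N_\infty^-$ compare as follows.

| Solves per iteration | Earlier work | This paper |
|---|---|---|
| $1$ | $n$ [6,10] | $\sqrt{n\log 2n}$ |
| $2$ | $n^{3/4}$ [3,16] | $\sqrt n$ |
| fixed $r\ge3$ | $n^{1/2+1/(2r)}$ for LP [3] | $\sqrt n$ |

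Our predictor treats small and large eigenvalues separately, as in [1]. It lifts the smallest ones to a common level, an idea from target-following methods [4], and chooses that level adaptively. The corrector is damped and added to the predictor before the line search, as in [13]. Its right-hand side is a positive semi-definite majorant of the linearization error.

The analysis is amortized. A long step may push many eigenvalues to the boundary and force short steps afterwards. A potential function shows that the long step has already reduced the gap enough to pay for them.

Section 2 collects facts on eigenvalue sums and introduces the potential. Section 3 describes the neighbourhood. Section 4 states the problem and the algorithm, Section 5 proves the complexity bounds, and Section 6 concludes.

### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | the real symmetric $n\times n$ matrices, with $M\bullet M'=\mathrm{Tr}(MM')$ |
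| $M\succeq0$, $M\succ0$ | $M$ is positive semi-definite, positive definite |
| $\lambda_1(M)\le\dots\le\lambda_n(M)$ | the eigenvalues of a matrix with real spectrum |
| $s_j(M)$ | $\lambda_1(M)+\dots+\lambda_j(M)$, with $s_0(M)=0$ |
| $x^+$, $M^+$ | $\max\{x,0\}$, applied to the entries of a vector or the eigenvalues of $M\in\mathcal S^n$ |
| $\Vert M\Vert_F$, $\Vert M\Vert_1$ | the Frobenius norm and the Schatten 1-norm |

All computations are assumed exact.

## 2. Some properties of eigenvalue sums

LEMMA 2.1 *Let $M,M'\in\mathcal S^n$ and $E\succeq0$.*

(i) *If $M\succeq M'-E$, then $s_j(M)\ge s_j(M')-\mathrm{Tr}\,E$ for all $j$.*

(ii) $\|(I-M)^+\|_1=\max_{0\le j\le n}\,(j-s_j(M))$.

(iii) *If $M\succeq wI-E$ and $w\ge1$, then $\|(I-M)^+\|_1\le(\mathrm{Tr}\,E-(w-1))^+$.*

*Proof* By Ky Fan's principle [2], $s_j(M)$ is the minimum of $M\bullet\Pi$ over the orthogonal projectors $\Pi$ of rank $j$. Since $E\bullet\Pi\le\mathrm{Tr}\,E$, this gives (i). The maximum in (ii) is attained when $j$ is the number of eigenvalues below 1. In (iii), part (i) gives $j-s_j(M)\le\mathrm{Tr}\,E-j(w-1)$ for $j\ge1$, and (ii) applies. ∎

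Let $\omega:[0,1]\to[1,\infty)$ be nonincreasing, and put $\bar\omega=(\int_0^1\omega(u)^2du)^{1/2}\ge1$. For a nonnegative vector $g\in\mathbb R^n$, define

$$c_g(u)=\#\{i:g_i<u\},\qquad \Psi(g)=\int_0^1\sqrt{c_g(u)}\;\omega(u)\,du.\tag{2}$$

The Cauchy–Schwarz inequality gives

$$0\le\Psi(g)\le\bar\omega\sqrt n.\tag{3}$$

The next lemma is the basis of the amortization.

LEMMA 2.2 *Let $g,h\in\mathbb R^n$ be nonnegative, with entries in nondecreasing order.*

(i) *If $0<z\le1$ and $\tilde g_i=\min\{1,\max\{g_i,z\}\}$, then*
$$\Psi(\tilde g)\le\Psi(g)-\omega(z)\Big(\sum_i\big((z-g_i)^+\big)^2\Big)^{1/2}.$$

(ii) *If $e\ge0$ and $\sum_{i\le j}h_i\ge\sum_{i\le j}g_i-e$ for all $j$, then $\Psi(h)\le\Psi(g)+\bar\omega\sqrt e$.*

*Proof* (i) We have $c_{\tilde g}=0$ on $[0,z]$ and $c_{\tilde g}=c_g$ on $(z,1]$. Hence
$$\Psi(g)-\Psi(\tilde g)\ge\omega(z)\int_0^z\sqrt{c_g(u)}\,du.$$
The indicator vector of $\{i:g_i<u\}$ has Euclidean norm $\sqrt{c_g(u)}$, and its integral over $[0,z]$ has entries $(z-g_i)^+$. The triangle inequality for integrals gives (i).

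(ii) Define $f\in\mathbb R^n$ by $\sum_{i\le j}f_i=(\sum_{i\le j}g_i-e)^+$. Then
$$f=(0,\dots,0,f_l,g_{l+1},\dots,g_n)$$
for some $l$, with $0\le f_l\le g_l$. Thus $f$ is nondecreasing, $f\le g$ and $\sum_i(g_i-f_i)\le e$. It follows that $c_f\ge c_g$ and $\int_0^1(c_f-c_g)\,du\le e$, so
$$\Psi(f)-\Psi(g)\le\int_0^1\sqrt{c_f-c_g}\;\omega\,du\le\bar\omega\sqrt e.$$

It remains to show $\Psi(h)\le\Psi(f)$, for which we use a standard majorization argument. Extend $\omega$ by zero to $(1,\infty)$, and let $d_i=\sqrt i-\sqrt{i-1}$. Since $h$ is nondecreasing, $\Psi(h)=\sum_id_i\int_{h_i}^\infty\omega\,du$, and likewise for $f$. Therefore
$$\Psi(h)-\Psi(f)=\sum_id_i\int_{h_i}^{f_i}\omega\,du\le\sum_ia_i(f_i-h_i),\qquad a_i=d_i\,\omega(h_i).$$
Here $a_1\ge\dots\ge a_n\ge a_{n+1}:=0$. The last sum equals $\sum_j(a_j-a_{j+1})\sum_{i\le j}(f_i-h_i)$. Each inner sum is nonpositive, by the hypothesis and $h\ge0$. ∎

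## 3. 1-Norm neighbourhood

Let $\mathcal F^0$ be the set of strictly feasible points (see Section 4.1), and let $\mu=X\bullet S/n$. The classical neighbourhood and the neighbourhood of [15] are

$$\mathcal N_\infty^-(1-\tau)=\{(X,y,S)\in\mathcal F^0:\lambda_1(XS)\ge\tau\mu\},$$
$$\mathcal N_1(\tau,\beta)=\{(X,y,S)\in\mathcal F^0:\|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_1\le\beta\tau\mu\}.$$

Throughout the paper,
$$0<\tau\le\tfrac14,\qquad0\le\beta\le\tfrac12,\qquad\varphi=1-\beta,\qquad\Gamma=n/\tau\ge4n.$$

PROPOSITION 3.1

(i) $\mathcal N_\infty^-(1-\tau)=\mathcal N_1(\tau,0)\subseteq\mathcal N_1(\tau,\beta)\subseteq\mathcal N_\infty^-(1-\varphi\tau)$.

(ii) *Let $(X,y,S)\in\mathcal F^0$. If $\sum_i(1-\lambda_i(XS)/(\tau\bar\mu))^+\le\beta$ for some $\bar\mu\ge\mu$, then $(X,y,S)\in\mathcal N_1(\tau,\beta)$.*

*Proof* Membership in $\mathcal N_1(\tau,\beta)$ is the inequality in (ii) with $\bar\mu=\mu$. Each summand is nonnegative and nondecreasing in $\bar\mu$, which gives both claims. ∎

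The *margins* of a point of $\mathcal N_1(\tau,\beta)$ are the numbers

$$g_i=\frac{\lambda_i(XS)}{\tau\mu}-\varphi,\qquad i=1,\dots,n.\tag{4}$$

They are nonnegative by Proposition 3.1(i).

## 4. SDP problem and algorithm

### 4.1 SDP problem

Let $C\in\mathcal S^n$ and $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent. The primal and dual problems are

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$
$$\max\Big\{b^{\mathrm T}y:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

The set $\mathcal F^0$ consists of the feasible triples with $X,S\succ0$. We use the symmetrization of Zhang [17] and the commutative class of [10]:
$$H_P(M)=\tfrac12\big[PMP^{-1}+(PMP^{-1})^{\mathrm T}\big],\qquad\mathfrak C(X,S)=\{P\succ0:PXSP^{-1}\in\mathcal S^n\}.$$
This class contains the NT scaling and the HKM scalings $S^{1/2}$ and $X^{-1/2}$.

Fix $(X,y,S)\in\mathcal N_1(\tau,\beta)$ and $P\in\mathfrak C(X,S)$. The matrices $PXP$ and $P^{-1}SP^{-1}$ commute, so there is an orthogonal $Q$ with
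$$Q^{\mathrm T}PXPQ=\mathrm{diag}(\xi_i),\qquad Q^{\mathrm T}P^{-1}SP^{-1}Q=\mathrm{diag}(\eta_i).$$
Order its columns so that $\lambda_i:=\xi_i\eta_i/(\tau\mu)$ is nondecreasing. Put $\Lambda=\mathrm{diag}(\lambda_i)$ and $T=\mathrm{diag}(\xi_i^{-1/2})Q^{\mathrm T}P$. Then

$$TXT^{\mathrm T}=I,\qquad\frac{T^{-\mathrm T}ST^{-1}}{\tau\mu}=\Lambda,\qquad\lambda_i=\varphi+g_i\ge\tfrac12,\qquad\mathrm{Tr}\,\Lambda=\Gamma.\tag{5}$$

Let $p_{ij}=\xi_j/(\xi_i+\xi_j)$. For $V\in\mathcal S^n$, define

$$N(V)=(p_{ij}V_{ij})_{i,j},\qquad\Phi(V)=2N(V)^{\mathrm T}\Lambda N(V)+3V^2\succeq0.\tag{6}$$

Note that $N(V)+N(V)^{\mathrm T}=V$. Nonsymmetric auxiliary matrices were used to describe search directions by Kojima, Shindoh and Hara [7].

The *Newton system with right-hand side* $R\in\mathcal S^n$ is

$$A_i\bullet\Delta X=0\ (i=1,\dots,m),\qquad\sum_i\Delta y_iA_i+\Delta S=0,\qquad W+\Lambda N(V)+N(V)^{\mathrm T}\Lambda=R,\tag{7}$$

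where $V=T\Delta XT^{\mathrm T}$ and $W=T^{-\mathrm T}\Delta ST^{-1}/(\tau\mu)$. Section 5.1 shows that this is the usual Newton system for the scaling $P$.

### 4.2 Algorithm

Let $r\ge1$ be the number of solves per iteration, and put $q=2^{-r}$. The second-order algorithm is the case $r=2$. Define

$$z=\max\Big\{u\in(0,1]:\|((\varphi+u)I-\Lambda)^+\|_F\le\frac{u^q}{250}\Big\},\qquad\rho=\frac{z^q}{250},\qquad\theta=\frac{2\rho}{\sqrt\Gamma},\tag{8}$$

$$U=((\varphi+z)I-\Lambda)^+,\qquad D=(\Lambda-(\varphi+1)I)^+.\tag{9}$$

The norm in (8) is continuous in $u$ and at most $\sqrt n\,u$. Hence $z$ is well defined, and

$$z\ge z_0:=(250\sqrt n)^{-1/(1-q)},\qquad\|U\|_F\le\rho,\qquad\|U\|_F=\rho\ \text{ if }z<1.\tag{10}$$

Also $\theta\le\rho\le1/250$. The norm in (8) divided by $u^q$ is nondecreasing, so $z$ is found from a monotone scalar equation.

Let $\Delta_j=(\Delta X_j,\Delta y_j,\Delta S_j)$ solve (7) with right-hand side $R_j$, and let $V_j=T\Delta X_jT^{\mathrm T}$. The right-hand sides are

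$$R_1=U-\theta D,\qquad R_2=U^2+2\Phi(V_1),\qquad R_{j+1}=2^j\Phi(V_j)\quad(j\ge2).\tag{11}$$

Only $\Delta_1,\dots,\Delta_r$ are computed. The search line is

$$(X(\alpha),y(\alpha),S(\alpha))=(X,y,S)+\alpha(\Delta_1+\dots+\Delta_r),\qquad\mu(\alpha)=\frac{X(\alpha)\bullet S(\alpha)}n.\tag{12}$$

The direction is normalized so that $\alpha=1$ is a short step. For example, if $\lambda_1\ge2-\beta$, then $U=0$, and $\Delta_1/\theta$ is the classical Newton direction with target $(2-\beta)\tau\mu$.

---

**Algorithm 1**

**Input:** $\tau\in(0,1/4]$, $\beta\in[0,1/2]$, $\varepsilon\in(0,1)$, an integer $r\ge1$, and $(X^0,y^0,S^0)\in\mathcal N_1(\tau,\beta)$. Set $k=0$, and write $\mu^k=X^k\bullet S^k/n$.

**Step 1.** Stop if $\mu^k\le\varepsilon\mu^0$.

**Step 2.** Select any $P\in\mathfrak C(X^k,S^k)$, and compute the quantities (8) and (9).

**Step 3.** (Predictor) Solve (7) with $R_1$.

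**Step 4.** (Corrector) For $j=2,\dots,r$, solve (7) with $R_j$, using the same factorization.

**Step 5.** Select any $\alpha^k\ge1$ for which the point (12) lies in $\mathcal N_1(\tau,\beta)$. Take this point as $(X^{k+1},y^{k+1},S^{k+1})$, increase $k$ by one, and return to Step 1.

---

Lemma 5.6 shows that $\alpha^k=1$ is always admissible. Our bounds hold for every admissible choice, including a step to the boundary of the neighbourhood.

## 5. Complexity analysis

In Sections 5.1–5.3 we consider one iteration and keep the notation of Section 4.

### 5.1 Scaling procedure

Put
$$\gamma_{ij}=p_{ij}\lambda_i+p_{ji}\lambda_j,\qquad\|V\|_\gamma^2=\sum_{i,j}\gamma_{ij}V_{ij}^2.$$
Since $p_{ij}+p_{ji}=1$, we have $\gamma_{ij}\ge1/2$ and $\gamma_{ii}=\lambda_i$. The last equation in (7) reads $W_{ij}+\gamma_{ij}V_{ij}=R_{ij}$.

The matrices $Q^{\mathrm T}P\Delta XPQ$ and $Q^{\mathrm T}P^{-1}\Delta SP^{-1}Q$ have entries $\sqrt{\xi_i\xi_j}\,V_{ij}$ and $\tau\mu W_{ij}/\sqrt{\xi_i\xi_j}$. Consequently,
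$$\big[Q^{\mathrm T}H_P(X\Delta S+\Delta XS)Q\big]_{ij}=\tau\mu\,\frac{\xi_i+\xi_j}{2\sqrt{\xi_i\xi_j}}\,(W_{ij}+\gamma_{ij}V_{ij}).$$
Thus (7) is the Monteiro–Zhang system for $P$, with its last equation rescaled entrywise in the basis $Q$.

LEMMA 5.1 *System (7) has a unique solution, and this solution satisfies*
$$\|V\|_\gamma^2\le\sum_{i,j}\frac{R_{ij}^2}{\gamma_{ij}}\le2\|R\|_F^2,\qquad(I+V)\bullet(\Lambda+W)=\Gamma+\mathrm{Tr}\,R.$$

*Proof* The first two equations give $V\bullet W=0$. Taking the inner product of the third with $V$ gives $\|V\|_\gamma^2=R\bullet V$, and the Cauchy–Schwarz inequality yields the norm bound.

If $R=0$, then $V=W=0$, and $\Delta y=0$ by linear independence. The system is square, so it is uniquely solvable.

The trace of the third equation is $\mathrm{Tr}\,W+\Lambda\bullet V=\mathrm{Tr}\,R$. Together with $V\bullet W=0$, this gives the identity. ∎

### 5.2 The corrector map

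LEMMA 5.2 *For $V\in\mathcal S^n$ and $N=N(V)$,*
$$\|V\|_F^2\le2\|V\|_\gamma^2,\quad\|N\|_F^2\le\|V\|_\gamma^2,\quad\mathrm{Tr}(N^{\mathrm T}\Lambda N)\le\tfrac12\|V\|_\gamma^2,\quad\mathrm{Tr}\,\Phi(V)\le7\|V\|_\gamma^2.$$
*Moreover,*
$$U^2+\Phi(V_1+\dots+V_r)\preceq R_2+\dots+R_{r+1}.\tag{13}$$

*Proof* The first inequality follows from $\gamma_{ij}\ge1/2$. Using $p_{ij}^2\le p_{ij}$ and the symmetry of $V$, we get
$$\|N\|_F^2\le\sum_{i,j}p_{ij}V_{ij}^2=\tfrac12\|V\|_F^2,\qquad\mathrm{Tr}(N^{\mathrm T}\Lambda N)\le\sum_{i,j}\lambda_ip_{ij}V_{ij}^2=\tfrac12\|V\|_\gamma^2.$$
These give the other three inequalities.

For each $x\in\mathbb R^n$, the function $V\mapsto(x^{\mathrm T}\Phi(V)x)^{1/2}$ is a seminorm. The triangle inequality, the Cauchy–Schwarz inequality and $\sum_{j=1}^r2^{-j}\le1$ give
$$\Phi\Big(\sum_{j=1}^rV_j\Big)\preceq\sum_{j=1}^r2^j\Phi(V_j).$$
By (11), this is (13). ∎

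LEMMA 5.3 *Let $e_j=\mathrm{Tr}\,R_j$ for $j\ge2$. Then*
$$\sum_{j\ge2}e_j\le\tfrac38\rho,\qquad\sum_{j=1}^r\|V_j\|_\gamma\le3\rho,\qquad e_{r+1}\le\tfrac12z.$$

*Proof* The diagonal matrices $U$ and $D$ have disjoint supports, and $0\preceq D\preceq\Lambda$. By Lemma 5.1,
$$\|V_1\|_\gamma^2\le2\|U\|_F^2+\theta^2\Gamma\le6\rho^2.$$
Lemma 5.2 then gives $e_2\le\rho^2+84\rho^2=85\rho^2$.

For $j\ge2$ we have $R_j\succeq0$, so $\|R_j\|_F\le e_j$. Hence
$$\|V_j\|_\gamma^2\le2e_j^2,\qquad e_{j+1}\le14\cdot2^je_j^2.$$
Put $v_j=28\cdot2^je_j$. Then $v_{j+1}\le v_j^2$ and $v_2\le9520\rho^2\le(100\rho)^2$. Therefore
$$v_j\le(100\rho)^{2^{j-1}}\le0.16,\qquad e_{j+1}\le\tfrac12v_je_j\le0.08\,e_j.$$
It follows that $\sum_{j\ge2}e_j\le93\rho^2\le\frac38\rho$, and that
$$\sum_{j=1}^r\|V_j\|_\gamma\le\big(\sqrt6+\tfrac38\sqrt2\big)\rho\le3\rho.$$
Finally, $2e_{r+1}\le v_{r+1}\le(250\rho)^{2^r}=z$. ∎

### 5.3 Step size calculation

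LEMMA 5.4 *For all $\alpha\ge0$, we have $\mu(\alpha)\le\big(1-\alpha\rho/(4\sqrt\Gamma)\big)\mu$.*

*Proof* By Lemma 5.1 and linearity,
$$\frac{\mu(\alpha)}\mu=1+\frac\alpha\Gamma\sum_{j=1}^r\mathrm{Tr}\,R_j.$$
Since $\Gamma\ge4n\ge4$,
$$\mathrm{Tr}\,U\le\rho\sqrt n\le\tfrac12\rho\sqrt\Gamma,\qquad\theta\,\mathrm{Tr}\,D\ge\theta(\Gamma-2n)\ge\rho\sqrt\Gamma,\qquad\sum_{j\ge2}e_j\le\tfrac14\rho\sqrt\Gamma.$$
Hence $\sum_{j=1}^r\mathrm{Tr}\,R_j\le-\frac14\rho\sqrt\Gamma$. ∎

For a given $\alpha$, write $V=\alpha\sum_{j=1}^rV_j$ and $N=N(V)$. In the scaling (5), the trial point is

$$\hat X=I+V,\qquad\hat S=\Lambda+\alpha(U-\theta D)+\alpha\sum_{j=2}^rR_j-\Lambda N-N^{\mathrm T}\Lambda.\tag{14}$$

The matrix $\hat X\hat S$ is similar to $X(\alpha)S(\alpha)/(\tau\mu)$. We compare it with
$$\tilde\Lambda=\Lambda+U-D=\mathrm{diag}(\varphi+\tilde g_i),\qquad\tilde g_i=\min\{1,\max\{g_i,z\}\}.$$
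Note that $0\prec\tilde\Lambda\preceq2I$. The next lemma does not require $V$ to be small, so it applies to long steps.

LEMMA 5.5 *Let $1\le\alpha\le1/(2\theta)$ and $t=\alpha\rho$, and suppose that $X(\alpha),S(\alpha)\succ0$. Then*
$$s_j(\hat X\hat S)\ge s_j(\tilde\Lambda)-144t^2,\qquad j=0,\dots,n.$$

*Proof* By Lemmas 5.2 and 5.3,
$$\|V\|_F^2\le18t^2,\qquad\|N\|_F^2\le9t^2,\qquad\mathrm{Tr}(N^{\mathrm T}\Lambda N)\le\tfrac92t^2.$$
Expanding $(U+N)^{\mathrm T}(U+N)\succeq0$ and $(I-2N)^{\mathrm T}G(I-2N)\succeq0$, for any $G\succeq0$, gives

$$UN+N^{\mathrm T}U\succeq-U^2-N^{\mathrm T}N,\qquad\tfrac12G-GN-N^{\mathrm T}G\succeq-2N^{\mathrm T}GN.\tag{15}$$

Substitute $\Lambda=\tilde\Lambda-U+D$ in (14), and drop the terms $R_j\succeq0$. Using $\alpha\ge1$, $1-\alpha\theta\ge1/2$ and (15), we obtain

$$\begin{aligned}\hat S&\succeq[\tilde\Lambda-\tilde\Lambda N-N^{\mathrm T}\tilde\Lambda]+[(\alpha-1)U+UN+N^{\mathrm T}U]+[(1-\alpha\theta)D-DN-N^{\mathrm T}D]\\&\succeq(I-N)^{\mathrm T}\tilde\Lambda(I-N)-E_1,\end{aligned}\tag{16}$$

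where
$$E_1=N^{\mathrm T}(\tilde\Lambda+I+2D)N+U^2\succeq0,\qquad\mathrm{Tr}\,E_1\le(27+9+1)t^2=37t^2.$$

We next truncate the large eigenvalues of $\hat X$. Let $V_0=V-(V-I)^+$ and $X_0=I+V_0$. Then $0\prec X_0\preceq\hat X$, $X_0\preceq2I$ and $\|V_0\|_F\le\|V\|_F$. Put $Z=\tilde\Lambda^{1/2}(I-N)X_0^{1/2}$. Since $\hat S\succ0$, Lemma 2.1(i) and (16) give

$$s_j(\hat X\hat S)\ge s_j(\hat S^{1/2}X_0\hat S^{1/2})=s_j(X_0^{1/2}\hat SX_0^{1/2})\ge s_j(Z^{\mathrm T}Z)-74t^2.\tag{17}$$

Because $N+N^{\mathrm T}=V$,
$$(I-N)X_0(I-N)^{\mathrm T}\succeq X_0-NX_0-X_0N^{\mathrm T}=I-(V-I)^+-NV_0-V_0N^{\mathrm T}\succeq I-E_2,$$
where $E_2=(V-I)^++NN^{\mathrm T}+V_0^2\succeq0$. The scalar inequality $(x-1)^+\le x^2/4$ gives
$$\mathrm{Tr}\,E_2\le\big(\tfrac92+9+18\big)t^2=\tfrac{63}2t^2.$$
Thus $ZZ^{\mathrm T}\succeq\tilde\Lambda-\tilde\Lambda^{1/2}E_2\tilde\Lambda^{1/2}$, and Lemma 2.1(i) yields
$$s_j(Z^{\mathrm T}Z)=s_j(ZZ^{\mathrm T})\ge s_j(\tilde\Lambda)-63t^2.$$
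Combining this with (17) proves the lemma. ∎

LEMMA 5.6 *The point $(X(1),y(1),S(1))$ lies in $\mathcal N_1(\tau,\beta)$.*

*Proof* Let $\alpha=1$, $w=\varphi+z\in[1/2,2]$ and $G=(\Lambda-wI)^+$. Since $\|V\|_F\le3\sqrt2\rho<1/3$, we have $\frac23I\preceq\hat X\preceq\frac43I$. Hence
$$w\hat X^{-1}=w\big(I-V+V^2\hat X^{-1}\big)\preceq w(I-V)+3V^2.$$
Substituting $\Lambda=wI-U+G$ in (14) gives
$$\hat S=w(I-V)+[UN+N^{\mathrm T}U]+[G-\theta D-GN-N^{\mathrm T}G]+\sum_{j=2}^rR_j.$$
Here $G-\theta D\succeq G/2$, because $D\preceq G$. Also $I+2G\preceq2\Lambda$, because $w\ge1/2$ and $\lambda_i\ge1/2$. By (15) and then (13),
$$\hat S\succeq w\hat X^{-1}-U^2-\Phi(V)+\sum_{j=2}^rR_j\succeq w\hat X^{-1}-R_{r+1}.$$
With $E=\hat X^{1/2}R_{r+1}\hat X^{1/2}\succeq0$, Lemma 5.3 now yields

$$M:=\hat X^{1/2}\hat S\hat X^{1/2}\succeq wI-E,\qquad\mathrm{Tr}\,E\le\tfrac43e_{r+1}\le z.\tag{18}$$

In particular $M\succeq\varphi I$, so the trial point is strictly feasible. We claim that $\|(I-M)^+\|_1\le\beta$.

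If $w\ge1$, this follows from (18) and Lemma 2.1(iii), since $z-(w-1)=\beta$.

If $w<1$, then $z<\beta<1$, so $\mathrm{Tr}\,U\ge\|U\|_F=\rho$ by (10). Lemmas 2.1(ii) and 5.5 give
$$\begin{aligned}\|(I-M)^+\|_1&\le\|(I-\tilde\Lambda)^+\|_1+144\rho^2\\&=\|(I-\Lambda)^+\|_1-\mathrm{Tr}\,U+144\rho^2\le\beta-\rho+144\rho^2\le\beta.\end{aligned}$$

This proves the claim. Since $\mu(1)\le\mu$ by Lemma 5.4, Proposition 3.1(ii) completes the proof. ∎

Step 5 tests only the end point of the step. For $\beta=0$, the whole segment $0\le\alpha\le1$ also lies in the neighbourhood. Indeed, the set $\{(X',S'):X'\succ0,\ S'\succeq\tau\mu X'^{-1}\}$ is convex, it contains both ends of the segment by (18), and $\mu(\alpha)\le\mu$. The classical rule of moving until the line first leaves $\mathcal N_\infty^-(1-\tau)$ therefore gives a step $\alpha\ge1$.

### 5.4 Iteration bounds

In (2), take $\omega(u)=\max\{u,z_0\}^{-q}$, with $z_0$ from (10). Then

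$$\bar\omega^2\le\frac1{1-2q}\le2\quad(r\ge2),\qquad\bar\omega^2=1+\log(250^2n)\quad(r=1).\tag{19}$$

Let $\Psi^k$ be the value of $\Psi$ at the margins (4) of the $k$th iterate. Let $t_k=\alpha^k\rho_k$, where $\rho_k$ is the value of $\rho$ in iteration $k$.

LEMMA 5.7 *Every iteration satisfies $\Psi^{k+1}\le\Psi^k-\frac1{250}+13\,\bar\omega\,t_k$.*

*Proof* Let $g$ and $h$ be the margins before and after the iteration. Both are nonnegative, since both iterates lie in the neighbourhood. We first show that

$$\Psi(h)\le\Psi(\tilde g)+12\,\bar\omega\,t_k.\tag{20}$$

Suppose that $\alpha^k\le1/(2\theta)$. Since $\mu^{k+1}\le\mu^k$, we have $\varphi+h_i\ge\lambda_i(\hat X\hat S)$. Lemma 5.5 gives
$$\sum_{i\le j}h_i\ge\sum_{i\le j}\tilde g_i-144t_k^2\quad\text{for all }j,$$
and (20) follows from Lemma 2.2(ii).

If instead $\alpha^k>1/(2\theta)$, then $t_k>\sqrt\Gamma/4\ge\sqrt n/2$. By (3), $\Psi(h)\le2\bar\omega t_k$, so (20) holds in this case too.

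If $z<1$, then (10) gives $\omega(z)\|U\|_F=z^{-q}\rho=1/250$, and Lemma 2.2(i) gives $\Psi(\tilde g)\le\Psi(g)-1/250$. If $z=1$, then $t_k\ge\rho=1/250$, so
$$\Psi(\tilde g)\le\Psi(g)\le\Psi(g)-\tfrac1{250}+\bar\omega t_k.$$
In both cases the lemma follows from (20). ∎

We can now prove the main result.

THEOREM 5.8 *Let $0<\tau\le1/4$, $0\le\beta\le1/2$, $0<\varepsilon<1$ and $(X^0,y^0,S^0)\in\mathcal N_1(\tau,\beta)$. Algorithm 1 is well defined. For all choices of commutative scalings in Step 2 and of step sizes in Step 5, it reaches $X^k\bullet S^k\le\varepsilon\,X^0\bullet S^0$ after at most*
$$1+250\,\bar\omega\big(\sqrt n+52\sqrt{n/\tau}\,\log\varepsilon^{-1}\big)$$
*iterations, where $\bar\omega$ satisfies (19). For $\varepsilon\le1/2$, this is*
$$\mathcal O\big(\sqrt{n/\tau}\,\log\varepsilon^{-1}\big)\ \text{ if }r\ge2,\qquad\mathcal O\big(\sqrt{n\log(2n)/\tau}\,\log\varepsilon^{-1}\big)\ \text{ if }r=1,$$
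*with absolute constants.*

*Proof* The algorithm is well defined by Lemmas 5.1 and 5.6. Suppose that $\mu^k>\varepsilon\mu^0$. By Lemma 5.4,
$$\varepsilon<\frac{\mu^k}{\mu^0}\le\exp\Big(-\frac1{4\sqrt\Gamma}\sum_{l<k}t_l\Big),$$
so $\sum_{l<k}t_l<4\sqrt\Gamma\log\varepsilon^{-1}$. Summing Lemma 5.7 and using (3), we get
$$\frac k{250}\le\Psi^0-\Psi^k+13\,\bar\omega\sum_{l<k}t_l\le\bar\omega\big(\sqrt n+52\sqrt\Gamma\log\varepsilon^{-1}\big).$$
This gives the explicit bound, and (19) gives the two asymptotic forms. ∎

Theorem 5.8 bounds the average progress. There is also a guarantee for each single iteration.

THEOREM 5.9 *Under the assumptions of Theorem 5.8, every iteration satisfies*
$$\mu^{k+1}\le\Big(1-\frac{\sqrt\tau}{250000}\;n^{-\frac12-\frac1{2^{r+1}-2}}\Big)\mu^k.$$
*This remains true if Step 5 accepts any point of $\mathcal N_1(\tau,\beta)$, on or off the search line, whose duality gap is at most $n\mu(1)$.*

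*Proof* By (10) and $q\le1/2$,
$$\rho\ge\frac{z_0^q}{250}=250^{-1/(1-q)}\,n^{-q/(2-2q)}\ge250^{-2}\,n^{-1/(2^{r+1}-2)}.$$
Now apply Lemma 5.4 with $\alpha\ge1$. ∎

For $r=2$, the exponent in Theorem 5.9 is $-2/3$. With $r=\lceil\log_2\log_2(4n)\rceil$ solves, every iteration multiplies the gap by at most $1-c\sqrt{\tau/n}$, where $c>0$ is absolute.

Taking $\beta=0$ and $r=2$ in Theorem 5.8 gives the result for the classical neighbourhood.

COROLLARY 5.10 *Fix $\tau\in(0,1/4]$, and let $0<\varepsilon\le1/2$. Start from any point of $\mathcal N_\infty^-(1-\tau)$, and use the NT scaling, an HKM scaling or any other commutative scaling. Then Algorithm 1 with $\beta=0$ and two solves per iteration stops after $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations. This holds even if every step runs to the boundary of $\mathcal N_\infty^-(1-\tau)$.*

If the data, the starting point and $P$ are diagonal, and $Q$ is taken to be a permutation matrix, then all directions are diagonal. The results therefore apply to LP as well.

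## 6. Conclusion

We have given a feasible second-order algorithm in $\mathcal N_1(\tau,\beta)$ whose iteration bound is $\mathcal O(\sqrt{n/\tau}\log\varepsilon^{-1})$ for $\tau\le1/4$, uniformly over $0\le\beta\le1/2$ and the commutative scalings. The slack $\beta>0$ used in [1,8,15] is thus not needed for the square-root bound with a full line search.

The result concerns the direction (11). It makes no claim about the unmodified algorithm of [15] or the classical long-step direction. The constants have not been optimized, and we report no numerical experiments. We do not know whether the factor $\sqrt{\log2n}$ can be removed when only one solve per iteration is allowed.
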